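\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\xs}{x^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{example}{Example}[section]

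\title{Asymptotic normality in nonsmooth stochastic approximation with two moments and dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis, Drusvyatskiy, and Jiang proved that averaged stochastic approximation is asymptotically normal, with the optimal covariance, on nonsmooth problems that admit an active manifold. Their theorem requires martingale noise with four moments, and they suggest that the fourth moment is necessary. We show that two moments suffice and that, for forward-backward methods, the martingale structure can be discarded. Both facts come from a deterministic expansion of the averaged iterate, valid along any convergent trajectory whose noise has controlled square variation. The expansion also yields stable and long-memory limit laws. It allows non-monotone Jacobians and a H\"older form of the strong $(a)$ condition.
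\end{abstract}

\section{Introduction}

Polyak and Juditsky \cite{PJ} showed that, for a smooth equation, the running average of stochastic approximation iterates behaves like a linear function of the sample mean of the noise. Davis, Drusvyatskiy, and Jiang \cite{DDJ} extended this result to nonsmooth problems. A model case is the variational inequality
\begin{equation}\label{eq:vi}
0\in A(x)+N_{\cX}(x),\qquad A(x)=\mathop{\EE}_{z\sim\cP}A(x,z),
\end{equation}
solved by the stochastic forward-backward (SFB) method
\begin{equation}\label{eq:sfb}
x_{k+1}\in P_{\cX}\big(x_k-\alpha_kA(x_k,z_k)\big),\qquad \alpha_k\propto k^{-\gamma},\quad \gamma\in(\tfrac12,1).
\end{equation}
Suppose that the iterates converge to a solution $\xs$ lying on an active manifold $\cM$. Under regularity conditions, \cite[Theorem 5.1]{DDJ} shows that the average $\bar x_n=\frac1n\sum_{k=1}^nx_k$ satisfies
\begin{equation}\label{eq:clt}
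\sqrt n(\bar x_n-\xs)\xrightarrow{D}\mathsf N\big(0,\ \Gamma\cdot\mathrm{Cov}(A(\xs,z))\cdot\Gamma^\top\big),
\end{equation}
where $\Gamma$ is the Jacobian of the solution map of \eqref{eq:vi}. For independent samples, this covariance is locally minimax optimal \cite{DDJ,DR}.

The limit \eqref{eq:clt} involves only second moments, and sample means obey limit theorems for many dependent data streams. The theorem of \cite{DDJ}, however, requires the noise to be a martingale difference sequence with bounded conditional fourth moments. Its authors remark that the moment bound appears to be necessary in their setting \cite[Section 5]{DDJ}. This raises the question of whether nonsmoothness really restricts the data that an online method can use efficiently. Informally, our answer is the following.

\begin{quote}
Along any convergent trajectory whose noise has controlled square variation, the averaged SFB error equals $-\Gamma$ times the sample mean of the noise, up to an explicit remainder. The average therefore inherits the limit law of the sample mean, whether or not that law is Gaussian.
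\end{quote}

To be concrete, set $\xi_k=A(\xs,z_k)-A(\xs)$. Suppose that the data are stationary, and that the partial sums of $A(\xs,z_k)$, of $\nabla A(\xs,z_k)$, and of a scalar bound on the size of $A(\cdot,z_k)$ have variance $O(n)$. We prove that for every $\eps>0$,
\begin{equation}\label{eq:intro}
\bar x_n-\xs=-\Gamma\cdot\frac1n\sum_{k=1}^n\xi_k+O_P\big(n^{-\gamma+\eps}+n^{\gamma/2-1+\eps}\big).
\end{equation}
No martingale, Markov, or mixing property is assumed, and no moment beyond the second. For $\gamma=2/3$ the remainder is $O_P(n^{-2/3+\eps})$. In all, we strengthen \cite[Theorem 5.1]{DDJ} in four ways.
\begin{itemize}
\item \textbf{Two moments.} In the abstract martingale setting of \cite{DDJ}, second moments suffice (Theorem~\ref{thm:mart}).
\item \textbf{Dependent data.} For forward-backward methods, a deterministic condition replaces the martingale assumption (Theorem~\ref{thm:main} and Corollary~\ref{cor:data}).
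\item \textbf{Other limit laws.} The same result covers data with infinite variance or long memory, and it transfers functional limit theorems.
\item \textbf{Weaker geometry.} The Jacobian along $\cM$ need only have eigenvalues with positive real part. Strong $(a)$-regularity is relaxed to a H\"older condition of order $\theta$. For short-memory noise we require $\theta\gamma>1/2$, and this threshold is sharp. Some $\theta>1/2$ is always available for finite, weakly convex, semi-algebraic functions that are partly smooth along a semi-algebraic manifold.
\end{itemize}
As in \cite{DDJ}, convergence of the iterates is a hypothesis, and the conclusions are asymptotic.

Later work on active manifolds has retained the martingale assumption and asked for more moments. Jiang et al.\ \cite{JRB} estimate the covariance in \eqref{eq:clt} under eight moments. Cai, Yang, and Zhang \cite{CYZ} prove a Berry--Esseen bound for independent innovations with twelve moments. These finite-sample results complement ours. More general noise has been studied for \emph{smooth} problems. There, Li, Liang, and Zhang \cite{LLZ} prove a functional central limit theorem for Markovian data, while Wang et al.\ \cite{WGZ} and Blanchet, Glynn, and Yang \cite{BGY} obtain stable limits for averaged stochastic gradient descent. Chandak et al.\ \cite{CYOB} bound moments of the error under heavy tails and long memory. Working with a fixed noise path is classical in convergence analysis \cite{KC,WCK}, and Ruppert \cite{Rup} gave almost sure representations of the Robbins--Monro process with dependent noise. We know of no earlier limit law for the averaged SFB method on a general active manifold with non-martingale or infinite-variance noise.

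Our proof uses the decomposition of \cite{DDJ,DDJ2}, which splits $x_k$ into its shadow $y_k=P_\cM(x_k)$ and its normal part $h_k=x_k-y_k$. The difficulty is that $h_k$ has typical size $\alpha_k$ and also moves by about $\alpha_k$ in each step. It does not vary slowly, and without martingale structure the sum $\sum_k\dotp{\xi_k,h_k}$ has no evident cancellation. We bound this sum by Young's inequality \cite{Young} at its critical exponent, which costs only a logarithm in discrete time. The bound involves the square variation of $(h_k)$. The main observation is that this square variation is controlled by a weighted sum of the distances $\|h_k\|$, which is the quantity being estimated. The inequality therefore closes, and a second argument of the same type linearizes the shadow.

\paragraph{Outline.} Section~\ref{sec:notation} collects the geometric notions and the square variation estimates. Section~\ref{sec:algos} describes the algorithms, and Section~\ref{sec:main} states the main results. Section~\ref{sec:pillars} isolates the two estimates on which they rest. Proofs are given in the appendix.

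\section{Notation and basic constructions}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm, and linear maps carry the Frobenius norm. The Fr\'echet and limiting subdifferentials are $\hat\partial f$ and $\partial f$, and $\prox_{\alpha f}(x)$ is the set of minimizers of $f+\frac1{2\alpha}\|\cdot-x\|^2$; see \cite{RW}. An interval of indices always means the set of integers it contains.

\subsection{Smooth manifolds}

Throughout, $\cM\subset\R^d$ is a $C^2$ manifold containing $\xs$. For $y\in\cM$, let $P_y$ be the orthogonal projection onto the tangent space $T_\cM(y)$. We abbreviate $T=T_\cM(\xs)$ and $P_T=P_{\xs}$. The following standard facts hold near $\xs$. The nearest-point projection $P_\cM$ is single-valued and Lipschitz, $x-P_\cM(x)$ is normal to $\cM$ at $P_\cM(x)$, the map $y\mapsto P_y$ is Lipschitz, and
\begin{equation}\label{eq:flat}
\|(\Id-P_y)(y'-y)\|\le C\|y'-y\|^2\qquad\text{for }y,y'\in\cM.
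\end{equation}
In particular, $\|y'-y\|\le2\|P_T(y'-y)\|$ for $y,y'\in\cM$ near $\xs$. The covariant gradient of a function $f$ on $\cM$ is denoted by $\nabla_\cM f$.

\subsection{Active manifolds}

Let $f$ be a closed function that is Lipschitz on its domain near $\xs$, and is finite and $C^2$-smooth on $\cM$. Suppose that $0\in\hat\partial f(\xs)$. Then $\cM$ is an \emph{active manifold} for $f$ if the subgradients of $f$ at points near $\xs$ and off $\cM$ are bounded away from zero. In that case, by \cite[Proposition 2.2]{DDJ}, there is $c>0$ with
\begin{equation}\label{eq:sharp}
f(x)-f(P_\cM(x))\ge c\cdot\dist(x,\cM)\qquad\text{for all $x$ near $\xs$}.
\end{equation}
The next two conditions compare subgradients on and off $\cM$. They do not require $\xs$ to be critical.

\begin{defn}[Regularity along $\cM$]
Let $x\in\dom f$ and $y\in\cM$ range over points near $\xs$, and let $v\in\partial f(x)$. The function $f$ is \emph{$(b_\le)$-regular} if
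\[
f(y)\ge f(x)+\dotp{v,y-x}-(1+\|v\|)\cdot o(\|y-x\|)\qquad\text{as }x,y\to\xs.
\]
It is \emph{$(a_\theta)$-regular}, for $\theta\in(0,1]$, if there is a constant $C$ with
\[
\|P_yv-\nabla_\cM f(y)\|\le C(1+\|v\|)\|x-y\|^\theta .
\]
\end{defn}

Conditions $(b_\le)$ and $(a_1)$ are the ones used in \cite{DDJ,DDJ2}, where $(a_1)$ is called strong $(a)$-regularity. The reason to allow $\theta<1$ is that the resulting condition often follows from continuity of the subdifferential along $\cM$. Such continuity is part of the definition of partial smoothness \cite{Lewis}.

\begin{prop}[Automatic regularity]\label{prop:auto}
Let $\cM$ be semi-algebraic. Suppose that $f$ is either a finite, weakly convex, semi-algebraic function that is $C^2$-smooth on $\cM$, or the indicator function of a closed convex semi-algebraic set containing $\cM$. If $\partial f$ is continuous relative to $\cM$ near $\xs$, then $f$ is $(b_\le)$-regular and $(a_\theta)$-regular for some $\theta>1/2$.
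\end{prop}

\begin{example}[Failure of strong $(a)$]
Let $\cM=\R\times\{0\}$, let $\xs=0$, and set
\[
f(s,t)=c\,(s^2+|t|^{4/3})+|t|+q(s,|t|),\qquad q(s,t)=t\,(s^2+t^{4/3})^{1/4}.
\]
For $t>0$ we have $q_{ss}=O(1)$, $q_{st}=O(t^{-1/3})$, and $q_{tt}=O(t^{-2/3})$, uniformly in $(s,t)$. Hence for large $c$ the function $f$ is convex on the upper half-plane. Since it is even in $t$ and increasing in $|t|$, it is convex on $\R^2$. The set $\partial f(s,0)=\{2cs\}\times(1+|s|^{1/2})[-1,1]$ varies continuously, so Proposition~\ref{prop:auto} applies. However, $q_s(t^{2/3},t)=2^{-7/4}t^{2/3}$, so $f$ is not $(a_\theta)$-regular for any $\theta>2/3$.
\end{example}

\subsection{Square variation}

For a sequence $a=(a_k)$ in a Euclidean space and a finite interval $I$, define
\[
[a]_I=\max\Big\{\Big(\sum_j\Big\|\sum_{k\in K_j}a_k\Big\|^2\Big)^{1/2}:\ K_1,K_2,\ldots\text{ are disjoint subintervals of }I\Big\}.
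\]
This is the square variation of the partial sums of $a$. It is a norm, it dominates $\|\sum_Ia_k\|$ and $(\sum_I\|a_k\|^2)^{1/2}$, and it is at most $\sum_I\|a_k\|$. Moreover, $\sum_j[a]_{K_j}^2\le[a]_I^2$ for disjoint subintervals $K_j\subset I$. For a path $\varphi=(\varphi_k)$, set
\[
v_I(\varphi)=\max_{k_0<\dots<k_m\text{ in }I}\Big(\sum_{j=1}^m\|\varphi_{k_j}-\varphi_{k_{j-1}}\|^2\Big)^{1/2},\qquad V_I(\varphi)=\max_{k\in I}\|\varphi_k\|+v_I(\varphi).
\]

\begin{defn}[Order of a sequence]
Let $H\in[\frac12,1)$. A sequence $a$ has \emph{order $H$} if $[a]_{[1,n]}=O(n^{H+\eps})$ for every $\eps>0$. A sequence $w_k\ge1$ is an \emph{envelope of order $H$} if $w_k\le Q+\eta_k$ for a constant $Q\geq 1$ and a real sequence $\eta$ of order $H$.
\end{defn}

These are properties of a single path. They can be checked from moments of partial sums, by the variational form of the Rademacher--Menshov argument (compare \cite{LL}).

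\begin{lem}[Moment criterion]\label{lem:rm}
Let $p\in(1,2]$ and $H\in[1/p,1)$. Suppose that random vectors $a_k$ satisfy $\EE\|\sum_{k\in K}a_k\|^p\le C|K|^{pH}$ for all intervals $K$. Then $\EE[a]_I^p\le C'|I|^{pH}(1+\log|I|)^p$ for all intervals $I$, and $a$ has order $H$ almost surely.
\end{lem}

For example, martingale differences with bounded variances have order $1/2$. We also need two deterministic inequalities. The first is the endpoint case of Young's estimate \cite{Young}.

\begin{lem}[Products]\label{lem:young}
If $\varphi_k$ are linear maps acting on the vectors $a_k$, then
\[
[(\varphi_ka_k)]_I\le(1+\log|I|)\,V_I(\varphi)\,[a]_I.
\]
\end{lem}

The second says that a path that stays near zero has small square variation.

\begin{lem}[Paths near zero]\label{lem:zero}
Every path $\varphi$ satisfies
\[
V_{[m,n]}(\varphi)^2\le2\|\varphi_m\|^2+16\sum_{k=m}^{n-1}\big(\|\varphi_k\|+\|\varphi_{k+1}\|\big)\|\varphi_{k+1}-\varphi_k\|.
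\]
\end{lem}

\section{Stochastic approximation: assumptions \& examples}\label{sec:algos}

We adopt the framework of \cite{DDJ}. The point $\xs$ solves $0\in F(x)$ for a set-valued map $F$ on $\R^d$, and the algorithm is
\begin{equation}\label{eq:alg}
x_{k+1}=x_k-\alpha_kG_{\alpha_k}(x_k,\nu_k),
\end{equation}
where $\nu_k$ is the noise. An exponent $\theta\in(\frac12,1]$ is fixed from now on. The first assumption concerns the problem restricted to $\cM$.

\begin{assumption}[Stable reduction]\label{as:red}
There is a map $F_\cM$ with $P_yv=F_\cM(y)$ for all $y\in\cM$ near $\xs$ and $v\in F(y)$. Moreover,
\[
P_TF_\cM(y)=JP_T(y-\xs)+O(\|y-\xs\|^{2\theta})\qquad\text{as }y\to\xs\text{ in }\cM,
\]
for a linear map $J\colon T\to T$ whose eigenvalues have positive real parts. We set $\Gamma=J^{-1}P_T$.
\end{assumption}

If $F_\cM$ is $C^2$-smooth, the expansion holds with $J=P_T\nabla_\cM F_\cM(\xs)$. In the setting of \cite{DDJ}, the matrix $\Gamma$ is then the Jacobian $\nabla\sigma(0)$ of the solution map \cite[Lemma 4.1]{DDJ}. That work assumes that the symmetric part of $J$ is positive definite. This is a stronger requirement when $J$ is not symmetric, as happens in games.

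The second assumption ties $G$ to $F_\cM$. It depends on a parameter $r\in\{1,2\}$.

\begin{assumption}[Steplength, tangent comparison, and aiming]\label{as:G}
There are $C,\mu>0$ such that for each $\eps>0$ some neighborhood $\cU$ of $\xs$ has the following property. Let $x\in\dom F$, $\alpha\in(0,1]$, and $\nu\in\R^d$ be such that $x$ and $x-\alpha G_\alpha(x,\nu)$ lie in $\cU$. Put $y=P_\cM(x)$, $\delta=\|x-y\|$, and $w=1+\|\nu\|$. Then
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $\|G_\alpha(x,\nu)\|\le Cw$;
\item\label{B2} $\|P_y(G_\alpha(x,\nu)-\nu)-F_\cM(y)\|\le Cw^r(\delta+\alpha w^{2-r})^\theta$;
\item\label{B3} $\dotp{G_\alpha(x,\nu)-\nu,x-y}\ge(\mu-\eps w^r)\delta-C\alpha w^2$.
\end{enumerate}
\end{assumption}

The case $r=1$ implies the case $r=2$. The steplength, tangent comparison, and aiming assumptions of \cite[Section 4]{DDJ} imply Assumption~\ref{as:G} with $r=2$ and $\theta=1$.

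\begin{assumption}[Standing assumptions]\label{as:step}
We have $x_k\in\dom F$ for all large $k$. There are $c_1,c_2,c_3>0$ and $\gamma\in(\frac12,1)$ with
\[
c_1k^{-\gamma}\le\alpha_k\le c_2k^{-\gamma}\qquad\text{and}\qquad|\alpha_{k+1}-\alpha_k|\le c_3\alpha_k/k.
\]
\end{assumption}

The last inequality holds for $\alpha_k=c(k+k_0)^{-\gamma}$. It is not listed in \cite{DDJ}, but the proof there invokes a lemma from \cite{PJ} that needs slowly varying steps, and some such condition is unavoidable.\footnote{For $x_{k+1}=x_k-\alpha_k(x_k+\nu_k)$ with $\alpha_k=(2+(-1)^k)k^{-\gamma}$, the running sum asymptotically weights the noise terms by $1/2$ and $3/2$ in alternation. This inflates the variance.} That proof also uses the expansion in Assumption~\ref{as:red} with $\theta=1$.

\subsection{Forward-backward methods}

Our main example is $F=A+\partial g+\partial f$, with the update
\begin{equation}\label{eq:fb}
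x-\alpha G_\alpha(x,\nu)\in\prox_{\alpha f}\big(x-\alpha(A(x)+v+\nu)\big)\qquad\text{for some }v\in\partial g(x).
\end{equation}
It contains the three methods studied in \cite[Section 4.1]{DDJ}: the forward method ($f=0$), the projected method ($f$ an indicator function), and the proximal method ($g=0$). The computations there, with the powers of $\|\nu\|$ tracked, give the stronger form of Assumption~\ref{as:G}.

\begin{prop}[Forward-backward methods]\label{prop:fb}
Let $A$ and $g$ be Lipschitz near $\xs$, and let $f$ be closed and Lipschitz on its domain near $\xs$. Suppose that $-A(\xs)\in\hat\partial(f+g)(\xs)$ and that $\cM$ is an active manifold for $f+g+\dotp{A(\xs),\cdot}$. Suppose also that $f$ and $g$ are $C^2$-smooth on $\cM$, $(b_\le)$-regular, and $(a_\theta)$-regular. Then the update \eqref{eq:fb} satisfies Assumption~\ref{as:G} with $r=1$ and $F_\cM(y)=P_yA(y)+\nabla_\cM(f+g)(y)$.
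\end{prop}

\section{Asymptotic normality and other limit laws}\label{sec:main}

Our assumption on the noise involves no probability.

\begin{assumption}[Noise]\label{as:noise}
For some $H\in[\frac12,1)$, there are sequences of vectors $\xi_k$ and matrices $\Xi_k$ of order $H$, and an envelope $w_k$ of order $H$, such that for all large $k$,
\[
1+\|\nu_k\|\le w_k\qquad\text{and}\qquad\|\nu_k-\xi_k-\Xi_k(x_k-\xs)\|\le w_k\|x_k-\xs\|^2.
\]
\end{assumption}

The remainder in our expansion is governed by the exponents
\[
\beta=1-\theta(1+\gamma-2H)\qquad\text{and}\qquad\kappa=\max\Big\{\beta,\ H-\frac{1-\gamma}2\Big\}.
\]
We will require $\beta<H$, so that $\kappa<H$. For $\theta=1$ this reads $\gamma>H$, and for $H=\frac12$ it reads $\theta\gamma>\frac12$. In general, $\beta$ is a convex combination of $1$ and $2H-\gamma$, and therefore $\beta<H$ implies
\begin{equation}\label{eq:exps}
0<2H-\gamma\le\beta<H<\gamma.
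\end{equation}
The following is the main result of the paper.

\begin{thm}[Pathwise expansion]\label{thm:main}
Suppose that Assumptions~\ref{as:red}, \ref{as:G} (with $r=1$), \ref{as:step}, and \ref{as:noise} hold, that $\beta<H$, and that $x_k\to\xs$. Then for every $\eps\in(0,1-\gamma)$,
\begin{equation}\label{eq:main}
n(\bar x_n-\xs)=-\Gamma\sum_{k=1}^n\xi_k+O\big(n^{\kappa+\eps}+\Omega_n\big),\qquad\Omega_n=\max_{n-n^{\gamma+\eps}\le i\le n}\Big\|\Gamma\sum_{k=i}^n\xi_k\Big\|.
\end{equation}
\end{thm}

The term $\Omega_n$ accounts for the most recent noise, to which the algorithm has not yet responded. It involves a vanishing fraction of the samples.

To apply the theorem to data, let $A(x)=\EE_{z\sim\cP}A(x,z)$ and $\nu_k=A(x_k,z_k)-A(x_k)$. Assume that on a fixed ball around $\xs$, each map $A(\cdot,z)$ has an $L(z)$-Lipschitz Jacobian. Choose a $\cP$-integrable function $W$ with
\[
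W(z)\ge\|A(\xs,z)\|+\|\nabla A(\xs,z)\|+L(z),
\]
and set $Y(z)=(A(\xs,z),\nabla A(\xs,z),W(z))$ and $\xi_k=A(\xs,z_k)-A(\xs)$.

\begin{cor}[General data streams]\label{cor:data}
Let $(z_k)$ be any random sequence such that, for some $p\in(1,2]$, $H\in[1/p,1)$, and $C>0$,
\begin{equation}\label{eq:data}
\EE\Big\|\sum_{k\in K}\big(Y(z_k)-\EE_\cP Y\big)\Big\|^p\le C|K|^{pH}\qquad\text{for all intervals }K.
\end{equation}
Suppose that Assumptions~\ref{as:red}, \ref{as:G} (with $r=1$), and \ref{as:step} hold, that $\beta<H$, and that $x_k\to\xs$ almost surely. Then \eqref{eq:main} holds almost surely, and for every $\eps>0$,
\begin{equation}\label{eq:prob}
n(\bar x_n-\xs)=-\Gamma\sum_{k=1}^n\xi_k+O_P(n^{\kappa+\eps}).
\end{equation}
Moreover, let $b_n\ge n^{\kappa'}$ for some $\kappa'>\kappa$. If the process $t\mapsto b_n^{-1}\Gamma\sum_{k\le nt}\xi_k$ converges in distribution in $D[0,1]$ to a continuous process $Z$, then $t\mapsto b_n^{-1}\sum_{k\le nt}(x_k-\xs)$ converges in distribution to $-Z$.
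\end{cor}

We record three instances, taking $\theta=1$ for simplicity.
\begin{itemize}
\item \textbf{Short memory.} Let $(z_k)$ be stationary with marginal $\cP$. If the partial sums of $Y(z_k)$ have variance $O(n)$, then \eqref{eq:data} holds with $p=2$ and $H=\frac12$, and \eqref{eq:prob} becomes \eqref{eq:intro}. Absolutely summable autocovariances suffice.
\item \textbf{Long memory.} If instead the autocovariances of $Y(z_k)$ are $O(k^{2H-2})$ with $H\in(\frac12,1)$, then \eqref{eq:data} holds with $p=2$. For $\gamma\in(H,1)$, any limit $n^{-H}\sum_{k\le n}\xi_k\xrightarrow{D}Z$ yields $n^{1-H}(\bar x_n-\xs)\xrightarrow{D}-\Gamma Z$.
\item \textbf{Infinite variance.} Let $z_k\sim\cP$ be independent, with $\EE W^p<\infty$ for all $p<p_0$, where $p_0\in(1,2)$. The von Bahr--Esseen inequality \cite{vBE} gives \eqref{eq:data} with $H=1/p$ for each $p\in(1,p_0)$. For $\gamma\in(1/p_0,1)$ and $p$ close to $p_0$, we have $\kappa<1/p_0$. Hence a stable limit $b_n^{-1}\sum_{k\le n}\xi_k\xrightarrow{D}Z$ with $b_n=n^{1/p_0+o(1)}$ yields $nb_n^{-1}(\bar x_n-\xs)\xrightarrow{D}-\Gamma Z$.
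\end{itemize}

For martingale noise, the weaker form of Assumption~\ref{as:G} is enough, and the noise need not depend smoothly on the iterate. Let $(\cF_k)$ be a filtration such that $x_k$ is $\cF_k$-measurable and $\nu_k$ is $\cF_{k+1}$-measurable. Write $\EE_k=\EE[\,\cdot\mid\cF_k]$.

\begin{thm}[Asymptotic normality with two moments]\label{thm:mart}
Suppose that Assumptions~\ref{as:red}, \ref{as:G} (with $r=2$), and \ref{as:step} hold and that $\theta\gamma>\frac12$. Suppose that for some constant $C_0$ and some ball $\cU_0$ around $\xs$,
\[
\EE_k\nu_k=0\quad\text{and}\quad\EE_k\|\nu_k\|^2\le C_0\qquad\text{on the event }\{x_k\in\cU_0\}.
\]
Then \eqref{eq:main} holds with $\xi_k=\nu_k$ and $H=\frac12$, almost surely on the event $\{x_k\to\xs\}$. If this event has probability one, then \eqref{eq:prob} holds as well.

In the latter case, suppose further that $\nu_k=\nu_k^{(1)}+\nu_k^{(2)}$, where $\nu_k^{(2)}$ is $\cF_{k+1}$-measurable and
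\[
\EE_k\nu_k^{(2)}=0,\qquad\EE_k\|P_T\nu_k^{(2)}\|^2\xrightarrow{a.s.}0,\qquad\frac1{\sqrt n}\sum_{k=1}^nP_T\nu_k^{(1)}\xrightarrow{D}\mathsf N(0,\Sigma).
\]
Then $\sqrt n(\bar x_n-\xs)\xrightarrow{D}\mathsf N(0,\Gamma\Sigma\Gamma^\top)$.
\end{thm}

Subject to the two remarks following Assumption~\ref{as:step}, the hypotheses of \cite[Theorem 5.1]{DDJ} imply those of Theorem~\ref{thm:mart} with $\theta=1$.

\subsection{Asymptotic normality in nonlinear programming}

Consider minimizing $\ell(x)=\EE_{z\sim\cP}\,\ell(x,z)$ over $\cX=\{x:g_i(x)\le0,\ i=1,\dots,m\}$, where the $g_i$ are $C^3$-smooth. Let $\xs$ be a local minimizer with multiplier vector $\lambda^\star$, and let $\mathcal L$ be the Lagrangian. Assume that the active gradients are linearly independent and that strict complementarity holds. Assume also that $\nabla^2_{xx}\mathcal L(\xs,\lambda^\star)$ is positive definite on the orthogonal complement $T$ of the active gradients. Define $Y$ as above with $A(x,z)=\nabla\ell(x,z)$.

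\begin{cor}[Nonlinear programming with dependent data]\label{cor:nlp}
Let $(z_k)$ be stationary with marginal $\cP$, and suppose that the partial sums of $Y(z_k)$ have variance $O(n)$. If the iterates \eqref{eq:sfb} converge to $\xs$ almost surely, then \eqref{eq:intro} holds with $\Gamma=(P_T\nabla^2_{xx}\mathcal L(\xs,\lambda^\star)P_T)^\dagger$. In particular,
\[
\frac1{\sqrt n}\sum_{k=1}^n\xi_k\xrightarrow{D}\mathsf N(0,\Sigma)\qquad\Longrightarrow\qquad\sqrt n(\bar x_n-\xs)\xrightarrow{D}\mathsf N(0,\Gamma\Sigma\Gamma^\top).
\]
\end{cor}

\subsection{Sharpness of the stepsize condition}

\begin{example}[The threshold $\theta\gamma>\frac12$]
Let $F(s,t)=\{s-|t|^\theta\}\times\partial|t|$ and $\cM=\R\times\{0\}$. The forward map $G_\alpha((s,t),\nu)=(s-|t|^\theta,\operatorname{sign}t)+\nu$ satisfies Assumptions~\ref{as:red} and \ref{as:G} with $r=1$ and $J=1$. Take $\alpha_k=k^{-\gamma}$, start at the origin, and let the $\nu_k$ be independent and uniform on $\{-2,2\}^2$. Since $\EE_kt_{k+1}^2\le t_k^2-2\alpha_k|t_k|+5\alpha_k^2$, supermartingale convergence gives $t_k\to0$ almost surely. Write $s_k=s_k'+s_k''$, where $s_1'=s_1''=0$ and
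\[
s'_{k+1}=(1-\alpha_k)s_k'-\alpha_k\nu_{k,1},\qquad s''_{k+1}=(1-\alpha_k)s_k''+\alpha_k|t_k|^\theta.
\]
Both sequences tend to zero almost surely, and $n^{-1/2}\sum_{k\le n}s_k'\xrightarrow{D}\mathsf N(0,4)$ by \cite{PJ}.

On the other hand, $|t_i|+|t_{i+1}|\ge\alpha_i$ for every $i$. For large $k$, at least a third of the $\lfloor1/\alpha_k\rfloor$ indices preceding $k$ therefore satisfy $|t_i|\ge\alpha_k/2$. Each of them enters $s_k''$ with weight at least a constant times $\alpha_k$. Thus $s_k''\ge c\alpha_k^\theta$, and $n^{-1/2}\sum_{k\le n}s_k''\ge c'n^{1/2-\theta\gamma}$ for large $n$. The central limit theorem in Theorem~\ref{thm:mart} consequently fails whenever $\theta\gamma\le\frac12$.
\end{example}

For heavy tails, the condition $\gamma>1/p_0$ is already needed for convergence. Indeed, let the $\nu_k$ be independent with $\Pr(|\nu_k|>t)\ge ct^{-p_0}$ for large $t$, and let $\gamma\le1/p_0$. By the Borel--Cantelli lemma, $\alpha_k|\nu_k|>1$ infinitely often, so even $x_{k+1}=x_k-\alpha_k(x_k+\nu_k)$ fails to converge.

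\section{The two pillars of the proof of Theorem~\ref{thm:main}}\label{sec:pillars}

The analysis of \cite{DDJ,DDJ2} has two parts: the iterates approach $\cM$ quickly, and their shadows follow a smooth recursion. We prove deterministic versions of both. In this section $x_{k+1}=x_k-\alpha_kG_k$ is a fixed sequence converging to $\xs$. For large $k$ we put
\[
y_k=P_\cM(x_k),\qquad h_k=x_k-y_k,\qquad d_k=\|h_k\|,\qquad\Delta_k=P_T(y_k-\xs).
\]

\begin{prop}[Pillar I: distance to the manifold]\label{prop:one}
Suppose that Assumptions~\ref{as:step} and \ref{as:noise} hold with $\gamma>H$. Suppose that for some $C,\mu>0$, some real sequence $\eta'$ of order $H$, and all large $k$,
\begin{equation}\label{eq:aim}
\|G_k\|\le Cw_k\qquad\text{and}\qquad\dotp{G_k-\nu_k,h_k}\ge(\mu-\eta_k')d_k-C\alpha_kw_k^2.
\end{equation}
Then for every $\eps>0$,
\[
\sum_{n/4\le k\le n}w_kd_k=O(n^{2H-\gamma+\eps})\qquad\text{and}\qquad V_{[n/4,n]}(h)=O(n^{H-\gamma+\eps}).
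\]
\end{prop}

When $H=\frac12$, the first bound says that on average the iterates lie within $\alpha_nn^{\eps}$ of the manifold. The second pillar uses both bounds to reduce the shadow to a linear recursion.

\begin{prop}[Pillar II: linearization of the shadow]\label{prop:two}
In the setting of Proposition~\ref{prop:one}, suppose that Assumption~\ref{as:red} holds and $\beta<H$. Suppose that the errors $e_k=\|P_{y_k}(G_k-\nu_k)-F_\cM(y_k)\|$ satisfy
\begin{equation}\label{eq:tan}
\sum_{n/4\le k\le n}e_k=O(n^{\beta+\eps})\qquad\text{for every }\eps>0.
\end{equation}
Then for large $k$,
\begin{equation}\label{eq:shadow}
\boxed{\Delta_{k+1}=\Delta_k-\alpha_k\big(J\Delta_k+P_T\xi_k+\pi_k\big),}
\end{equation}
where for every $\eps>0$,
\[
[\pi]_{[n/2,n]}=O(n^{\beta+\eps})\qquad\text{and}\qquad\sum_{n/2\le k\le n}\|\Delta_k\|^2=O(n^{2H-\gamma+\eps}).
\]
\end{prop}

Summing \eqref{eq:shadow} by parts yields \eqref{eq:main}. The proofs of Theorems~\ref{thm:main} and \ref{thm:mart} then differ only in how they verify \eqref{eq:aim} and \eqref{eq:tan}.

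\appendix

\section{Proofs from Section~\ref{sec:notation}}

\subsection{Proof of Proposition~\ref{prop:auto}}

Condition $(b_\le)$ follows from the subgradient inequality for weakly convex functions. To prove $(a_\theta)$, first let $f$ be finite. Adding a quadratic to $f$ changes $P_yv-\nabla_\cM f(y)$ by $O(\|x-y\|)$, so we may assume that $f$ is convex.

Let $\cM_0$ be the intersection of $\cM$ with a small closed ball around $\xs$. For $y\in\cM_0$, a unit vector $e$, and $t\in(0,1]$, define
\[
q(y,e,t)=\frac{f(y+te)-f(y)}t,\qquad q(y,e,0)=\max_{v\in\partial f(y)}\dotp{v,e}.
\]
The function $q(\cdot,\cdot,0)$ is continuous by hypothesis, and $q(\cdot,\cdot,t)$ decreases to it as $t\downarrow0$. By Dini's theorem the convergence is uniform. Thus $q$ is a continuous semi-algebraic function on a compact set. The {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} implies that such a function is H\"older continuous, say with exponent $s\in(0,1]$.

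Fix $x$ and $y\in\cM$ near $\xs$ and $v\in\partial f(x)$, and write $x=y+te$ with $t=\|x-y\|$. For $y'\in\cM_0$, convexity gives
\[
\dotp{v,y'-y}\le f(y'+te)-f(y+te)\le f(y')-f(y)+Ct\|y'-y\|^s.
\]
Take $y'=P_\cM(y+\tau u)=y+\tau u+O(\tau^2)$, where $u\in T_\cM(y)$ is a unit vector and $\tau>0$ is small. Since $v$ is bounded and $f$ is $C^2$-smooth on $\cM$, maximizing over $u$ yields
\[
\|P_yv-\nabla_\cM f(y)\|\le C(\tau+t\tau^{s-1}).
\]
Choose $\tau=t^{1/(2-s)}$, or let $\tau\downarrow0$ if $t=0$. This proves $(a_\theta)$ with $\theta=1/(2-s)>1/2$.

If $f$ is the indicator function of $\cX$, apply the finite case to $\dist(\cdot,\cX)$. Its subdifferential at $x\in\cX$ is the intersection of $N_\cX(x)$ with the unit ball, which is continuous relative to $\cM$. The estimate extends to all normals by homogeneity.\qed

\subsection{Proofs of Lemmas~\ref{lem:rm}, \ref{lem:young}, and \ref{lem:zero}}

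For an interval $K$, write $a(K)=\sum_{k\in K}a_k$.

\begin{proof}[Proof of Lemma~\ref{lem:rm}]
Let $\mathcal D_j$ be the family of dyadic intervals of length $2^j$, counted from the left endpoint of $I$, that lie in $I$. Every subinterval of $I$ is a disjoint union of dyadic intervals, with at most two from each $\mathcal D_j$. Minkowski's inequality and $p\le2$ give
\[
[a]_I\le\sqrt2\sum_{0\le j\le\log_2|I|}\Big(\sum_{K\in\mathcal D_j}\|a(K)\|^p\Big)^{1/p}.
\]
The $p$th moment of the $j$th summand is at most $C|I|2^{j(pH-1)}\le C|I|^{pH}$, which proves the moment bound. By Markov's inequality, the probabilities $\Pr([a]_{[1,2^m]}>2^{m(H+\eps)})$ are summable in $m$. The Borel--Cantelli lemma and the monotonicity of $[a]_I$ in $I$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:young}]
Fix a subinterval $K\subset I$. To a partition of $K$ into consecutive intervals $K_1,\dots,K_j$ with left endpoints $k_1,\dots,k_j$, associate the sum $\sum_i\varphi_{k_i}a(K_i)$. Merging $K_{i-1}$ with $K_i$ changes this sum by at most $\|\varphi_{k_i}-\varphi_{k_{i-1}}\|\|a(K_i)\|$. By the Cauchy--Schwarz inequality, one of the $j-1$ possible merges costs at most $v_I(\varphi)[a]_K/(j-1)$. Start from the partition into singletons and merge until one interval remains. This gives
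\[
\Big\|\sum_{k\in K}\varphi_ka_k\Big\|\le\max_{k\in I}\|\varphi_k\|\,\|a(K)\|+(1+\log|I|)\,v_I(\varphi)[a]_K\le(1+\log|I|)\,V_I(\varphi)[a]_K.
\]
Now square and sum over disjoint intervals $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
Let $\Psi(u)=\|u\|u$. Expanding both sides verifies the equality in
\[
\dotp{\Psi(u)-\Psi(u'),u-u'}=\tfrac12(\|u\|+\|u'\|)\big(\|u-u'\|^2+(\|u\|-\|u'\|)^2\big)\ge\tfrac12\|u-u'\|^3.
\]
Hence
\[
\|u-u'\|^2\le2\|\Psi(u)-\Psi(u')\|\le2(\|u\|+\|u'\|)\|u-u'\|.
\]
The first inequality bounds $v_{[m,n]}(\varphi)^2$ by twice the total variation of $(\Psi(\varphi_k))$. The second bounds each increment of that path. It remains to note that $V_{[m,n]}(\varphi)\le\|\varphi_m\|+2v_{[m,n]}(\varphi)$.
\end{proof}

\section{Proofs from Section~\ref{sec:algos}}

\begin{proof}[Proof of Proposition~\ref{prop:fb}]
Write $G=G_\alpha(x,\nu)$, $x_+=x-\alpha G$, and $b=A(x)+v+\nu$. Both $x$ and $x_+$ lie in $\dom f$ and are near $\xs$. The constant $C$ below may change from line to line, but it does not depend on $\eps$. Comparing $x_+$ with $x$ in the proximal problem gives
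\[
\frac1{2\alpha}\|x_+-x\|^2\le f(x)-f(x_+)-\dotp{b,x_+-x}\le Cw\|x_+-x\|.
\]
This is \ref{B1}. By optimality of $x_+$, the vector $u=G-b$ lies in $\hat\partial f(x_+)$. We also have $\|u\|\le Cw$ and $\|x_+-y\|\le\delta+C\alpha w$. Next,
\[
P_y(G-\nu)-F_\cM(y)=P_y(A(x)-A(y))+(P_yv-\nabla_\cM g(y))+(P_yu-\nabla_\cM f(y)).
\]
The three terms are at most $C\delta$, $C\delta^\theta$, and $Cw(\delta+\alpha w)^\theta$ in norm, which proves \ref{B2}.

Finally, fix $\eps\in(0,1)$. If $\cU$ is small, continuity of $A$ and $(b_\le)$-regularity yield
\begin{align*}
\dotp{A(x)+v,x-y}&\ge\dotp{A(\xs),x-y}+g(x)-g(y)-\tfrac\eps2\delta,\\
\dotp{u,x-y}&\ge f(x_+)-f(y)-\tfrac\eps2w\|x_+-y\|-\|u\|\|x-x_+\|\\
&\ge f(x)-f(y)-\tfrac\eps2w\delta-C\alpha w^2.
\end{align*}
Add these estimates and apply \eqref{eq:sharp} to $f+g+\dotp{A(\xs),\cdot}$ to obtain \ref{B3}.
\end{proof}

\section{Proofs from Section~\ref{sec:pillars}}\label{app:pillars}

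Fix $\eps\in(0,\gamma-H)$. We let $n$ be large, work with indices in $[n/8,n]$, and set
\[
\alpha=\alpha_n,\qquad N=n^{H+\eps},\qquad\rho=\alpha N.
\]
Then $\sqrt n\le N\le n$ and $\rho\to0$. The symbol $\lesssim$ hides constants that may depend on $\eps$ and on the given sequences, but not on $n$ or on the subinterval considered.

By Assumption~\ref{as:step}, the steps $\alpha_k$ are comparable to $\alpha$ on $[n/8,n]$, and their total variation there is $O(\alpha)$. Let $a$ have order $H$, and let $I\subset[n/8,n]$. Applying Lemma~\ref{lem:young} once or twice, and absorbing logarithms in $n^\eps$, we obtain for every path $\varphi$
\begin{equation}\label{eq:Y}
[(\alpha_ka_k)]_I\lesssim\rho,\qquad[(\varphi_ka_k)]_I\lesssim NV_I(\varphi),\qquad[(\alpha_k\varphi_ka_k)]_I\lesssim\rho V_I(\varphi).
\end{equation}
The envelope bound $w_k\le Q+\eta_k$ gives
\begin{equation}\label{eq:W}
\sum_{k\in I}w_k\lesssim|I|+N\qquad\text{and}\qquad\sum_{k\in I}w_k^2\lesssim n+[\eta]_I^2\lesssim N^2.
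\end{equation}
Both pillars use the following lemma to remove the dependence on an initial condition.

\begin{lem}[A good starting index]\label{lem:start}
Let $K$ be $[n/8,n/4]$ or $[n/4,n/2]$. Suppose that numbers $s_k\in[0,1]$ satisfy $\alpha\sum_{k=m}^ns_k^2\le C(s_m^2+\rho^2)$ for all $m\in K$, with $C$ independent of $n$. If $n$ is large, then $s_m\le\rho$ for some $m\in K$.
\end{lem}
\begin{proof}
Suppose not, and set $S_m=\sum_{k=m}^ns_k^2$. For $m\in K$ we have $\alpha S_m\le2C(S_m-S_{m+1})$, that is, $S_{m+1}\le(1-\frac\alpha{2C})S_m$. At the last index $m$ of $K$, this gives $\rho^2<S_m\le n\exp(-\frac{\alpha n}{20C})$. This is impossible for large $n$, because $\alpha n\ge c_1n^{1-\gamma}$ and $\rho\ge c_1/n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}

For large $k$ we have $\|x_k-\xs\|^2\le\mu/(2Q)$. Assumption~\ref{as:noise} then gives
\[
\|\nu_k-\xi_k-\Xi_k(x_k-\xs)\|\le\frac\mu2+\frac\mu{2Q}\eta_k.
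\]
Put $\eta''=\eta'+\frac\mu{2Q}\eta$, a sequence of order $H$. Expanding $d_{k+1}^2\le\|x_{k+1}-y_k\|^2$ and using \eqref{eq:aim}, we obtain
\begin{equation}\label{eq:onestep}
d_{k+1}^2\le d_k^2-\mu\alpha_kd_k+2\alpha_k\Big(\eta_k''d_k-\dotp{\xi_k,h_k}-\dotp{\Xi_k,h_k(x_k-\xs)^\top}\Big)+C'\alpha_k^2w_k^2.
\end{equation}

Fix $m\in[n/8,n/4]$, let $I=[m,n]$, and define
\[
D=\sum_{k\in I}w_kd_k,\qquad B=(d_m^2+\alpha D+\rho^2)^{1/2}.
\]
Let $\varphi_k$ be any of $d_k$, $h_k$, and $h_k(x_k-\xs)^\top$. Each is a Lipschitz function of $x_k$ with $\|\varphi_k\|\le d_k$. In particular $\|\varphi_{k+1}-\varphi_k\|\lesssim\alpha w_k$. Lemma~\ref{lem:zero} and \eqref{eq:W} therefore give
\begin{equation}\label{eq:self}
V_I(\varphi)^2\lesssim d_m^2+\sum_{k\in I}(d_k+\alpha w_k)\,\alpha w_k\lesssim B^2.
\end{equation}
Sum \eqref{eq:onestep} over $I$ and bound the three noise sums by \eqref{eq:Y} and \eqref{eq:self}. The result is
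\[
\alpha\sum_{k\in I}d_k\lesssim d_m^2+\rho B+\rho^2.
\]
The same two estimates give $\alpha|\sum_I\eta_kd_k|\lesssim\rho B$. Since $w_k\le Q+\eta_k$, we deduce that $\alpha D\lesssim d_m^2+\rho B+\rho^2$. Hence $B^2\lesssim d_m^2+\rho B+\rho^2$, and so
\[
B^2\lesssim d_m^2+\rho^2.
\]
Because $d_k^2\le w_kd_k$, Lemma~\ref{lem:start} applies with $s_k=d_k$. It provides $m\in[n/8,n/4]$ with $d_m\le\rho$. For this $m$ we have $B\lesssim\rho$, and consequently
\begin{equation}\label{eq:one}
\sum_{n/4\le k\le n}w_kd_k\lesssim\alpha N^2\qquad\text{and}\qquad V_{[n/4,n]}(h)\lesssim\rho.
\end{equation}
Since $\eps$ may be arbitrarily small, the proposition follows.\qed

\subsection{Proof of Proposition~\ref{prop:two}}

Assume from now on that $\eps<H-\beta$.

\paragraph{Step 1: the recursion.} Apply $P_{y_k}$ to the identity $-\alpha_kG_k=(y_{k+1}-y_k)+h_{k+1}-h_k$. Since $P_{y_k}h_k=P_{y_{k+1}}h_{k+1}=0$, we get
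\[
-\alpha_kP_{y_k}G_k=P_{y_k}(y_{k+1}-y_k)+(P_{y_k}-P_{y_{k+1}})h_{k+1}.
\]
We have $\|y_{k+1}-y_k\|\lesssim\alpha_kw_k$ and $d_{k+1}\lesssim d_k+\alpha_kw_k$. Together with \eqref{eq:flat}, this yields
\[
y_{k+1}=y_k-\alpha_k\big(F_\cM(y_k)+P_{y_k}\nu_k\big)+\alpha_k\cdot O(e_k+w_kd_k+\alpha_kw_k^2).
\]
Apply $P_T$, and use Assumptions~\ref{as:red} and \ref{as:noise} with the bound $\|x_k-\xs\|^2\lesssim d_k+\|\Delta_k\|^{2\theta}$. We arrive at \eqref{eq:shadow} with $\pi_k=\zeta_k+E_k+R_k$, where
\begin{gather*}
\zeta_k=P_T(P_{y_k}-P_T)\xi_k+P_TP_{y_k}\Xi_k(x_k-\xs),\\
\|E_k\|\lesssim e_k+w_kd_k+\alpha_kw_k^2,\qquad\|R_k\|\lesssim w_k\|\Delta_k\|^{2\theta}.
\end{gather*}
By \eqref{eq:tan}, \eqref{eq:one}, \eqref{eq:W}, and \eqref{eq:exps},
\begin{equation}\label{eq:E}
\sum_{n/4\le k\le n}\|E_k\|\lesssim n^{\beta+2\eps}\le N.
\end{equation}

Fix $m\in[n/4,n/2]$, and let $I=[m,n]$ and $X=V_I(\Delta)$. Each term of $\zeta_k$ has the form $\varphi(x_k)a_k$, where $a$ has order $H$ and $\varphi$ is a Lipschitz map vanishing at $\xs$. By \eqref{eq:one} and the remark following \eqref{eq:flat},
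\[
V_I\big((\varphi(x_k))\big)\lesssim V_I\big((y_k-\xs)\big)+V_I(h)\lesssim X+\rho.
\]
Set $u_k=\alpha_k(P_T\xi_k+\zeta_k+E_k)$. Then \eqref{eq:Y} and \eqref{eq:E} imply
\begin{equation}\label{eq:u}
[\zeta]_I\lesssim N(X+\rho)\qquad\text{and}\qquad[u]_I\lesssim\rho+\rho X.
\end{equation}

\paragraph{Step 2: stability.} By Lyapunov's theorem, there are a Euclidean norm $\|\cdot\|_*$ on $T$ and $\lambda>0$ such that $\Id-tJ$ has operator norm at most $e^{-\lambda t}$ for all small $t>0$. Let $\Pi_i^k=(\Id-\alpha_kJ)\cdots(\Id-\alpha_iJ)$, with $\Pi_{k+1}^k=\Id$. For some $c>0$,
\[
\|\Pi_i^k\|_*\le e^{-c\alpha(k-i+1)}\qquad\text{and}\qquad\|\Pi_{i+1}^k-\Pi_i^k\|_*\lesssim\alpha e^{-c\alpha(k-i)}.
\]
Thus $i\mapsto\Pi_i^k$ has total variation $O(1)$. Summation by parts gives, for any vectors $b_i\in T$ and $n/8\le j\le k\le n$,
\begin{equation}\label{eq:abel}
\Big\|\sum_{i=j}^k\Pi_{i+1}^kb_i\Big\|\lesssim\max_{j\le i\le k}\Big\|\sum_{l=i}^kb_l\Big\|.
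\end{equation}

Choose $m=m_1<\dots<m_{L+1}=n$ with all gaps equal to $\lceil1/\alpha\rceil$, except that the last may be smaller. Define
\[
K_j=[m_j,m_{j+1}),\qquad U_j=[u]_{K_j},\qquad M_j=\max_{m_j\le k\le m_{j+1}}\|\Delta_k\|_*.
\]
By \eqref{eq:W} we have $\alpha\sum_{K_j}w_k\lesssim1$. Since $2\theta>1$ and $\Delta_k\to0$, it follows that $\sum_{K_j}\alpha_k\|R_k\|_*\le\delta_nM_j$, where $\delta_n\to0$ does not depend on $j$ or $m$. Unroll the recursion $\Delta_{k+1}=(\Id-\alpha_kJ)\Delta_k-u_k-\alpha_kR_k$ from $m_j$ and use \eqref{eq:abel}. For $m_j\le k\le m_{j+1}$, we get
\[
\|\Delta_k\|_*\le e^{-c\alpha(k-m_j)}\|\Delta_{m_j}\|_*+CU_j+\delta_nM_j.
\]
For large $n$, maximizing over $k$ gives $M_j\le2\|\Delta_{m_j}\|_*+2CU_j$. Substituting this bound and taking $k=m_{j+1}$ shows that, for $j<L$,
\[
\|\Delta_{m_{j+1}}\|_*\le(e^{-c}+2\delta_n)\|\Delta_{m_j}\|_*+2CU_j.
\]
For large $n$, the factor $e^{-c}+2\delta_n$ is at most a fixed number less than one. Convolution with a summable geometric sequence is bounded on $\ell^2$, and so
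\begin{equation}\label{eq:M}
\sum_jM_j^2\lesssim\|\Delta_m\|^2+\sum_jU_j^2\le\|\Delta_m\|^2+[u]_I^2.
\end{equation}

\paragraph{Step 3: closing the estimate.} By the recursion, $v_{[m_j,m_{j+1}]}(\Delta)\lesssim U_j+M_j$. Consider any increasing chain of indices in $I$, counting $n$ as part of the last block. An increment that passes from block $i$ to a later block $j$ has norm $\lesssim M_i+M_j$. Each block is the source of at most one such increment and the target of at most one. Hence $X^2\lesssim\sum_j(U_j^2+M_j^2)$. Also $\alpha\sum_I\|\Delta_k\|^2\lesssim\sum_jM_j^2$. Combining these facts with \eqref{eq:M} and \eqref{eq:u}, we find
\[
X^2+\alpha\sum_{k\in I}\|\Delta_k\|^2\lesssim\|\Delta_m\|^2+\rho^2+\rho^2X^2.
\]
Since $\rho\to0$, the last term can be absorbed on the left. Lemma~\ref{lem:start} then provides $m\in[n/4,n/2]$ with $\|\Delta_m\|\le\rho$. For this $m$,
\[
X\lesssim\rho,\qquad\sum_{k\in I}\|\Delta_k\|^2\lesssim\alpha N^2,\qquad[\zeta]_I\lesssim\alpha N^2.
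\]

It remains to bound $R_k$. We have $V_I((\|\Delta_k\|^2))\lesssim X$, so \eqref{eq:Y} and $w_k\le Q+\eta_k$ give $\sum_Iw_k\|\Delta_k\|^2\lesssim\alpha N^2$. By H\"older's inequality,
\[
\sum_{k\in I}\|R_k\|\lesssim\Big(\sum_{k\in I}w_k\Big)^{1-\theta}\Big(\sum_{k\in I}w_k\|\Delta_k\|^2\Big)^\theta\lesssim n^{1-\theta}(\alpha N^2)^\theta\lesssim n^{\beta+2\eps}.
\]
With \eqref{eq:E} and \eqref{eq:exps}, this shows that $[\pi]_I\lesssim n^{\beta+2\eps}$. Since $I\supset[n/2,n]$ and $\eps$ may be arbitrarily small, the proof is complete.\qed

\section{Proofs from Section~\ref{sec:main}}

We first pass from the two pillars to the expansion.

\begin{lem}[Averaging]\label{lem:avg}
Under the hypotheses of Proposition~\ref{prop:two}, the expansion \eqref{eq:main} holds.
\end{lem}
\begin{proof}
Fix $\eps\in(0,1-\gamma)$ and a large index $k_0$. The exponents in both pillars' bounds on sums are positive. Adding over dyadic ranges therefore extends those bounds from $[n/2,n]$ to $[k_0,n]$. By \eqref{eq:flat}, we have $x_k-\xs=\Delta_k+O(d_k+\|\Delta_k\|^2)$. In view of \eqref{eq:exps},
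\begin{equation}\label{eq:red}
n(\bar x_n-\xs)=\sum_{k=k_0}^n\Delta_k+O(n^{\beta+\eps}).
\end{equation}
Divide \eqref{eq:shadow} by $\alpha_k$ and sum by parts to obtain
\begin{equation}\label{eq:parts}
J\sum_{k=k_0}^n\Delta_k=-P_T\sum_{k=1}^n\xi_k-\frac{\Delta_{n+1}}{\alpha_n}+\sum_{k=k_0+1}^n\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big)\Delta_k+O(n^{\beta+\eps}).
\end{equation}
The coefficients in the last sum are $O(k^{\gamma-1})$. By the Cauchy--Schwarz inequality, the range $[n/2,n]$ contributes at most a constant times
\[
n^{\gamma-1}\cdot n^{1/2}\cdot n^{(2H-\gamma+\eps)/2}=n^{H-(1-\gamma)/2+\eps/2}.
\]
This exponent is positive, so the whole sum is $O(n^{\kappa+\eps})$.

For the boundary term, let $m=\lceil n-n^{\gamma+\eps}\rceil$, which exceeds $n/2$ for large $n$. Then
\[
\Delta_{n+1}=\Pi_m^n\Delta_m-\sum_{i=m}^n\Pi_{i+1}^n\alpha_i(P_T\xi_i+\pi_i).
\]
The first term is $O(\exp(-c'n^\eps))$ for some $c'>0$. For the second, apply \eqref{eq:abel}, and sum by parts once more to remove the factors $\alpha_i$. Since $P_T=J\Gamma$, we obtain
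\[
\frac{\|\Delta_{n+1}\|}{\alpha_n}\lesssim1+\max_{m\le i\le n}\Big\|\sum_{k=i}^n(P_T\xi_k+\pi_k)\Big\|\lesssim\Omega_n+n^{\beta+\eps}.
\]
Multiplying \eqref{eq:parts} by $J^{-1}$ and substituting in \eqref{eq:red} gives \eqref{eq:main}.
\end{proof}

In the remaining proofs, $G_k=G_{\alpha_k}(x_k,\nu_k)$.

\subsection{Proof of Theorem~\ref{thm:main}}

Since $x_k\to\xs$, Assumption~\ref{as:G} applies for all large $k$, whatever the value of $\eps$. Condition \ref{B1} gives $\|G_k\|\le Cw_k$. Use \ref{B3} with $\eps=\mu/(2Q)$ and the bound $w_k\le Q+\eta_k$ to get
\[
\dotp{G_k-\nu_k,h_k}\ge\Big(\frac\mu2-\frac\mu{2Q}\eta_k\Big)d_k-C\alpha_kw_k^2.
\]
Thus \eqref{eq:aim} holds and Proposition~\ref{prop:one} applies. Next, \ref{B2}, H\"older's inequality, Proposition~\ref{prop:one}, and \eqref{eq:W} give, with all sums over $[n/4,n]$,
\[
\sum e_k\lesssim\Big(\sum w_k\Big)^{1-\theta}\Big(\sum(w_kd_k+\alpha_kw_k^2)\Big)^\theta=O(n^{\beta+\eps})
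\]
for every $\eps>0$. This is \eqref{eq:tan}, and Lemma~\ref{lem:avg} completes the proof.\qed

\subsection{Proofs of Corollaries~\ref{cor:data} and \ref{cor:nlp}}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
Set $\Xi_k=\nabla A(\xs,z_k)-\nabla A(\xs)$ and $w_k=1+W(z_k)+\EE_\cP W$. Taylor's theorem gives the two inequalities in Assumption~\ref{as:noise} once $x_k$ is near $\xs$. By Lemma~\ref{lem:rm}, the sequences $\xi_k$, $\Xi_k$, and $W(z_k)-\EE_\cP W$ have order $H$ almost surely. Theorem~\ref{thm:main} therefore gives \eqref{eq:main} with an almost surely finite constant.

Lemma~\ref{lem:rm}, applied on $[n-n^{\gamma+\eps},n]$, shows that $\Omega_n=O_P(n^{(\gamma+\eps)H}\log n)$. Since $H\ge\frac12$, we have $\gamma H\le H-\frac{1-\gamma}2\le\kappa$, and \eqref{eq:prob} follows.

For the last assertion, take $\eps<\min\{\kappa'-\kappa,1-\gamma\}$ and let $Z_n(t)=b_n^{-1}\Gamma\sum_{k\le nt}\xi_k$. By \eqref{eq:main}, almost surely
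\[
\sup_{t\in[0,1]}\Big\|b_n^{-1}\sum_{k\le nt}(x_k-\xs)+Z_n(t)\Big\|=o(1)+O\Big(b_n^{-1}\max_{m\le n}\Omega_m\Big).
\]
The quantity $b_n^{-1}\max_{m\le n}\Omega_m$ is at most the modulus of continuity of $Z_n$ at the scale $2n^{\gamma+\eps-1}\to0$. It tends to zero in probability, because $Z_n$ has a continuous limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nlp}]
Let $\cM$ be the set near $\xs$ on which the active constraints vanish. By \cite[Example 2.1]{DDJ}, applied with the objective $\dotp{\nabla\ell(\xs),\cdot}$, the hypotheses of Proposition~\ref{prop:fb} hold with $g=0$, $\theta=1$, and $f$ the indicator function of $\cX$. The active gradients are normal to $\cM$, so $F_\cM(y)=P_y\nabla_x\mathcal L(y,\lambda^\star)$. Since $\nabla_x\mathcal L(\xs,\lambda^\star)=0$, Taylor's theorem and \eqref{eq:flat} give Assumption~\ref{as:red}, with $J$ the restriction of $P_T\nabla^2_{xx}\mathcal L(\xs,\lambda^\star)$ to $T$. Now apply Corollary~\ref{cor:data} with $p=2$ and $H=\frac12$.
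\end{proof}

\subsection{Proof of Theorem~\ref{thm:mart}}

Here $H=\frac12$ and $\beta=1-\theta\gamma<\frac12$. Let $\mathcal E$ be the event $\{x_k\to\xs\}$, and set
\[
\xi_k=\nu_k1_{\{x_k\in\cU_0\}},\qquad\Xi_k=0,\qquad w_k=1+\|\xi_k\|.
\]
On $\mathcal E$ we have $\xi_k=\nu_k$ for all large $k$, so it suffices to prove the expansions for $\xi_k$. There is a constant $Q$ with $\EE_kw_k\le\EE_kw_k^2\le Q$. The sequences $\xi_k$ and $w_k-\EE_kw_k$ are martingale differences with bounded variances. By Lemma~\ref{lem:rm}, Assumption~\ref{as:noise} holds almost surely on $\mathcal E$.

\paragraph{Verification of \eqref{eq:aim}.} On $\mathcal E$ and for large $k$, condition \ref{B1} gives $\|G_k\|\le Cw_k$, and hence $\|G_k-\nu_k\|\le C'w_k$ with $C'=C+1$. Define
\[
\Lambda=\frac{4(C'+\mu)Q}\mu,\qquad\chi_k=(C'+\mu)\,w_k1_{\{w_k>\Lambda\}}.
\]
When $w_k\le\Lambda$, use \ref{B3} with $\eps=\mu/(4\Lambda^2)$. When $w_k>\Lambda$, use $\dotp{G_k-\nu_k,h_k}\ge-C'w_kd_k$. In both cases, for large $k$,
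\[
\dotp{G_k-\nu_k,h_k}\ge(\tfrac34\mu-\chi_k)d_k-C\alpha_kw_k^2.
\]
Now $\EE_k\chi_k\le(C'+\mu)Q/\Lambda=\mu/4$. The sequence $\eta_k'=\chi_k-\EE_k\chi_k$ consists of martingale differences with bounded variances, so it has order $\frac12$. Thus \eqref{eq:aim} holds, with $\mu/2$ in place of $\mu$, almost surely on $\mathcal E$.

\paragraph{Verification of \eqref{eq:tan}.} Let $t_k=(\dist(x_k,\cM)+\alpha_k)^\theta1_{\{x_k\in\cU_0\}}$, which is $\cF_k$-measurable. On $\mathcal E$, condition \ref{B2} gives $e_k\le Cw_k^2t_k$ for large $k$. By Proposition~\ref{prop:one} and H\"older's inequality, $\sum_{n/4\le k\le n}t_k=O(n^{\beta+\eps})$ for every $\eps>0$. Hence, almost surely on $\mathcal E$,
\[
\sum_kk^{-\beta-2\eps}\,\EE_k[w_k^2t_k]\le Q\sum_kk^{-\beta-2\eps}t_k<\infty.
\]
The conditional Borel--Cantelli lemma \cite{Chen} states that nonnegative $\cF_{k+1}$-measurable variables $X_k$ satisfy $\sum X_k<\infty$ almost surely on $\{\sum\EE_kX_k<\infty\}$. Therefore $\sum_kk^{-\beta-2\eps}w_k^2t_k<\infty$ almost surely on $\mathcal E$. Letting $\eps$ run through a sequence tending to zero proves \eqref{eq:tan}. Lemma~\ref{lem:avg} now gives \eqref{eq:main}.

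\paragraph{The limit law.} Suppose that $\mathcal E$ has probability one. Then \eqref{eq:prob} follows from \eqref{eq:main} exactly as in the proof of Corollary~\ref{cor:data}. Since $\kappa<\frac12$ and $\Gamma=\Gamma P_T$, it remains to show that $n^{-1/2}\sum_{k\le n}P_T\nu_k^{(2)}\to0$ in probability.

Fix $\delta>0$, and let $\mathcal A_k$ be the event $\{\EE_k\|P_T\nu_k^{(2)}\|^2\le\delta\}$. By orthogonality of martingale differences, $n^{-1/2}\sum_{k\le n}P_T\nu_k^{(2)}1_{\mathcal A_k}$ has second moment at most $\delta$. Almost surely $\mathcal A_k$ occurs for all large $k$, so the omitted terms contribute $O(n^{-1/2})$. As $\delta$ is arbitrary, the claim follows, and Slutsky's lemma completes the proof.\qed

\end{document}
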